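# A universal near-optimal sampling design for subgraph counts, and the least cost of network sampling in a sparse Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Induced and ego-centric node sampling are the standard designs for estimating subgraph counts in a large network. We ask which design is best when the budget is the number of node pairs examined and every non-adaptive design is allowed. For estimators that are weighted counts of the observed copies, one design is near-optimal for every target subgraph and every network: rank the nodes at random, and examine a pair when the product of its ranks is below a threshold. Given any design and any non-trivial weighted count, this *product design*, with a polylogarithmically larger budget, supports a design-unbiased estimator that is at least as accurate on every population network. Accuracy means the worst mean squared error over the relabelled subgraphs of the network. In a sparse Stochastic Block Model (SBM) we determine the least cost of weighted counting up to logarithmic factors, for every connected target subgraph, sparsity level and polynomial accuracy. Its exponent is a maximum of linear programs. Negative weights are essential. For every triangle-free target containing a cycle, there is a range of parameters in which our estimator is near-optimal among all estimators, while Horvitz–Thompson weighting is polynomially more expensive under every design.

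## 1 Introduction

The estimation of subgraph counts from a sampled network goes back at least to Frank (1978). Most of the statistical theory takes the design as given (cf. Klusowski and Wu (2018), Bhattacharya et al. (2022)). Mandal and Chatterjee (2024) consider an SBM on $N$ nodes with edge probabilities of order $N^{-\beta}$, and model limited resources by selecting each node with probability of order $N^{-\alpha}$. They derive variances and limit laws for the Horvitz–Thompson estimator under induced and ego-centric network formation, and find that the ego-centric approach tolerates more sparsity.

At a common value of $\alpha$, however, the two approaches collect different amounts of data. The first examines about $N^{2-2\alpha}$ node pairs, or *dyads*, and the second about $N^{2-\alpha}$. Dyads are the natural unit of cost when each tie has to be tested or asked about. For designs that treat the nodes symmetrically, their number is also proportional to the expected number of edges stored. This raises the question studied here: **for a given number of dyads, is either approach the best way to sample, and if not, what is?**

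Give the nodes uniformly random ranks $1,\dots,N$, and consider three rules for observing the dyad with ranks $i$ and $j$:

$$
\underbrace{\max\{i,j\}\le n}_{\text{induced}},\qquad \underbrace{\min\{i,j\}\le n}_{\text{ego-centric}},\qquad \underbrace{ij\le m}_{\text{product}}. \tag{1.1}
$$

A binomial $n$ gives Bernoulli node sampling. Under the third rule, the $i$-th respondent is asked about the first $m/i$ nodes, and at most $\sqrt m$ respondents are needed.

### 1.1 Overview of the result for arbitrary population networks

Theorem 3.1 shows that the product design can replace any other non-adaptive design, at the price of a power of $\log N$ in the budget. The competitor may be tailored to the target subgraph and to the network, and may put arbitrary real weights on the copies it observes. No model is assumed.

The closest earlier results come from graph streaming. Kallaugher and Price (2017), improving on Pagh and Tsourakakis (2012), gave a multiscale sampling scheme for triangles. At constant accuracy it is near-optimal on every graph, among methods that use only the observed triangles. For other targets they gave an upper bound on the cost. Kallaugher et al. (2018) found the worst-case cost for general targets in bounded degree graphs, where it is governed by the fractional vertex cover number. Theorem 3.1 covers every connected target, every network and every level of accuracy.

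### 1.2 Overview of the results for the sparse SBM

Theorem 3.2 gives the least cost of reaching relative mean squared error $N^{-\gamma}$. Table 1 compares it with the two classical approaches. The induced and ego-centric columns follow by solving for $\alpha$ in the variance formulas of Mandal and Chatterjee (2024, Appendix E).

**Table 1.** Exponent of $N$ in the number of dyads needed, under condition (3.3) below.

| Target | Induced | Ego-centric | Best design |
|---|---|---|---|
| Edge | $\max\{2\gamma,\gamma+\beta\}$ | $\gamma+\max\{1,\beta\}$ | $\gamma+\beta$ |
| Wedge | $\max\{2\gamma,\frac{2\gamma+4\beta}{3}\}$ | $\gamma+\max\{1,2\beta-1\}$ | $\gamma+\max\{\beta,2\beta-1\}$ |
| Triangle | $\max\{2\gamma,\frac{2\gamma}{3}+2\beta\}$ | $1+\max\{\gamma,\frac{\gamma+\beta}{2},\frac{\gamma+3\beta-1}{2}\}$ | $\max\{\gamma+\frac{3\beta}{2},\frac{2\gamma}{3}+2\beta\}$ |

Each classical approach is optimal somewhere: the induced one for triangles when $\gamma\le3\beta/2$, and the ego-centric one for wedges when $\beta\ge1$. Elsewhere both can be wasteful. For triangles at $(\beta,\gamma)=(1/5,4/5)$, the three exponents are $1.6$, $1.8$ and $1.1$.

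Theorem 3.4 shows that consistent counting costs hardly more than seeing one copy of the target. Theorem 3.5 shows that the optimum can require negative weights. Klusowski and Wu (2018) discovered that negative weights help under the ego-centric design. We show that in general no change of design can substitute for them.

Section 2 sets out the framework, Section 3 states the results, and Section 4 gives an explicit estimator. The proofs are in the Appendix.

## 2 The population network and the sampling strategies

The target $H$ is a fixed, simple, connected graph with vertex set $V=[R]$, $R\ge2$, and $T$ edges. For $A\subseteq V$, let $e(A)$ be the number of edges of $H$ inside $A$, and let $[N]_A$ be the set of injective maps from $A$ to $[N]$. We assume $N\ge2R$, write $(N)_k$ for the falling factorial, and take logarithms to base 2.

For a population network $G$ on $[N]$ with adjacency matrix $(Y_{i,j})$, put

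$$
Y(s)=\prod_{uv\in E(H)}Y_{s_u,s_v},\qquad S(G)=\sum_{s\in[N]_V}Y(s).
$$

Thus $S(G)$ counts the labelled copies of $H$. A *strategy* is a random pair $\Sigma=(Q,w)$ satisfying two assumptions.

**(A.1)** The design $Q$ is a random set of dyads, independent of $G$. We observe $Y_{i,j}$ for $\{i,j\}\in Q$. The *cost* is $\mathbf E|Q|$.

**(A.2)** The estimator is $\widehat S(G)=\sum_s w(s)Y(s)$, with real weights $w(s)$. The pair $(Q,w)$ is independent of $G$, and $w(s)=0$ unless $\{s_u,s_v\}\in Q$ for every edge $uv$ of $H$.

This is the linear class of Godambe (1955), with potential copies of $H$ as the units. It contains the Horvitz–Thompson estimator of every design. Unbiasedness is not required.

A *product strategy with threshold $m$* draws a uniform permutation $\pi$ of $[N]$, observes $\{\pi(i),\pi(j)\}$ whenever $ij\le m$, and reports

$$
\widehat S(G)=(N)_R\sum_{s\in[N]_V}\nu(s)\,Y(\pi s). \tag{2.1}
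$$

Here $\nu$ is non-random, $\sum_s\nu(s)=1$, and $\nu(s)=0$ unless $s_us_v\le m$ for every edge $uv$. Such a strategy is design-unbiased and costs at most $m(1+\ln N)$.

A strategy cannot be judged on one graph alone, since its weights could encode the answer. Following Kallaugher and Price (2017), we require it to work on relabelled subgraphs as well. Write $G'\preceq G$ if $G'$ is a graph on $[N]$ isomorphic to a subgraph of $G$, and define the *risk*

$$
\mathcal R(\Sigma;G)=\max_{G'\preceq G}\mathbf E\big(\widehat S(G')-S(G')\big)^2 .
$$

The zero estimator has risk $S(G)^2$. We call $\Sigma$ *non-trivial* if $\mathcal R(\Sigma;G)<S(G)^2/8$ for at least one $G$.

The model based results use a third assumption.

**(A.3)** $G$ is generated by an SBM with $K\ge R+1$ classes, some of which may be empty. The class labels are non-random and unknown. The edge probabilities are unknown and at most $q=N^{-\beta}$, where $\beta\ge0$.

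The count has natural scale $N^Rq^T$, so we define the *relative risk*

$$
\mathcal R_\beta(\Sigma)=(N^Rq^T)^{-2}\,\sup\,\mathbf E\big(\widehat S(G)-S(G)\big)^2 .
$$

The supremum is over the models in (A.3). As in Mandal and Chatterjee (2024), the expectation is joint over the model and the design.

## 3 Theoretical results

**Theorem 3.1 (Universality of the product design).** *There is a constant $C$, depending only on $H$, with the following property. For every non-trivial strategy $\Sigma$ of cost at most $M$, there is a product strategy $\Sigma^*$ with threshold $M(\log N)^C$ such that*

$$
\mathcal R(\Sigma^*;G)\le\mathcal R(\Sigma;G)\qquad\text{for every graph }G\text{ on }[N].
$$

We describe the proof and the origin of its ingredients. Up to constants, the risk is determined by the distances of the marginals of the weights from uniformity (Lemmas D.1 and D.2). It therefore suffices to match all the marginals of the competitor.

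For each ordering of $V$, an entropy argument produces one sample size for each vertex of $H$ (Lemma D.4). These sizes fit within the budget, and are large enough for every initial segment of the ordering. The use of entropy to compare an arbitrary graph with a blow-up of $H$ follows Friedgut and Kahn (1998); see also Janson et al. (2004).

The difficulty is that different orderings ask for different sample sizes. We combine many choices with signs, so that the unsuitable ones cancel in each marginal (Lemma D.5). Signed combinations on the region $ij\le m$ are familiar from sparse grids (cf. Smolyak (1963), Griebel et al. (1992), Haji-Ali et al. (2016)). Our combination is built from the immediate snapshot model of distributed computing (cf. Borowsky and Gafni (1993), Herlihy and Shavit (1999)), whose sign-reversing pairing is standard in that field (cf. Attiya and Paz (2012)).

**Remark 1 (Minimax classes).** Take any class of networks closed under relabelling and edge deletion, such as those with bounded degrees or with few triangles through each edge. Over this class, the largest mean squared error of $\Sigma^*$ is at most that of $\Sigma$.

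**Remark 2 (One sample for many targets).** The weights of $\Sigma^*$ depend on $H$ and $\Sigma$, but its design depends only on the threshold. One sample therefore serves all targets of bounded size, including the wedge and triangle counts in the clustering coefficient. The target can be chosen after the data are collected.

**Remark 3 (Scope of the comparison).** The lower bounds of Kallaugher and Price (2017) and Kallaugher et al. (2018) concern error probabilities and allow non-linear estimators. Theorem 3.1 concerns squared error under (A.2), so it does not imply them in the cases they treat.

### 3.1 The least cost of sampling in a sparse SBM

For $\gamma\ge0$ and non-empty $A\subseteq V$, put

$$
\psi(A)=\min\{|A|,\ \gamma+\beta e(A)\}. \tag{3.1}
$$

Write $x(A)=\sum_{v\in A}x_v$. Call $x\in[0,1]^V$ *feasible* for an ordering $\sigma$ of $V$ if $x(A)\ge\psi(A)$ for every non-empty initial segment $A$ of $\sigma$. Define

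$$
b(\beta,\gamma:H)=\max_{\sigma}\ \min_{x\text{ feasible for }\sigma}\ \max_{uv\in E(H)}(x_u+x_v). \tag{3.2}
$$

One may think of $N^{x_v}$ as the number of nodes sampled to play the role of $v$.

**Theorem 3.2 (The least cost).** *Fix $\beta\ge0$ and $\gamma>0$, and let $M_N$ be the infimum of the costs of strategies with $\mathcal R_\beta(\Sigma)\le N^{-\gamma}$. There are positive constants $c$ and $C$ such that, for all large $N$,*

$$
c\,N^{b(\beta,\gamma:H)}\le M_N\le N^{b(\beta,\gamma:H)}(\log N)^C .
$$

*The upper bound is attained by a product strategy.*

No balancedness or vertex cover condition is imposed on $H$. To simplify the examples, suppose that

$$
\gamma+\beta e(A)\le|A|\qquad\text{for every non-empty }A\subseteq V. \tag{3.3}
$$

**Corollary 3.3 (The exponent for specific graphs).** *Under (3.3), the exponent $b(\beta,\gamma:H)$ equals*

*(a) $\gamma+\max\{\beta,\ (R-1)\beta-(R-2)\}$ for the star on $R$ vertices;*

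*(b) $\max\{\gamma+R\beta/2,\ 2\gamma/R+(R-1)\beta\}$ for the complete graph on $R$ vertices;*

*(c) $\max\{\gamma+\beta,\ 2\gamma/R+2\beta\}$ for the cycle of even length $R$.*

At $\gamma=0$, the exponent has a meaning that does not involve (A.2).

**Theorem 3.4 (The cost of seeing one copy).** *Suppose that, under some model in (A.3), a design satisfying (A.1) observes all the edges of at least one copy of $H$ with probability at least $\delta>0$. Then its cost is at least $\delta^3N^{b(\beta,0:H)}/16$. Moreover,*

$$
b(\beta,\gamma:H)\le b(\beta,0:H)+2\gamma .
$$

Hence, for any $\varepsilon>0$, a vanishing relative risk costs at most $N^\varepsilon$ times as much as seeing one copy. The adaptive search for a copy is a different problem, studied by Alweiss et al. (2021).

### 3.2 The need for negative weights

Let $d(H)=\max_{|A|\ge2}e(A)/(|A|-1)$. This exceeds 1 exactly when $H$ contains a cycle.

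**Theorem 3.5 (Triangle-free targets).** *Let $H$ be triangle-free with maximum degree $\Delta$, and suppose that $0<(2\Delta-1)\beta\le\gamma\le1$. There is $c>0$ such that the following hold for all large $N$.*

*(a) $b(\beta,\gamma:H)=\gamma+\beta$.*

*(b) Under (A.1), every estimator with relative risk at most $N^{-\gamma}$, linear or not, requires cost at least $cN^{\gamma+\beta}$.*

*(c) Every strategy with non-negative weights and relative risk at most $N^{-\gamma}$ has cost at least $cN^{\gamma+\beta d(H)}$.*

In this range a triangle-free target is as cheap to count as an edge, up to logarithms. If the target contains a cycle, no Horvitz–Thompson estimator achieves this.

## 4 An explicit estimator for the four-cycle

Let $H$ be the cycle $1\,2\,3\,4$, let $0<2\beta\le\gamma<1$, and let $N$ be large. Define $\widehat S_{i,j}$ as $(N)_4$ times the average of $Y(\pi s)$ over those $s\in[N]_V$ with $s_1,s_3$ among the first $2^i$ odd ranks and $s_2,s_4$ among the first $2^j$ even ranks. With $j_0=\lceil\beta\log N\rceil$, $j_1=\lceil\gamma\log N\rceil$ and $k=j_0+j_1$, put

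$$
\widehat S=\sum_{i=j_0}^{j_1}\widehat S_{i,k-i}-\sum_{i=j_0}^{j_1-1}\widehat S_{i,k-1-i}. \tag{4.1}
$$

This is a product strategy with threshold $16N^{\gamma+\beta}$.

Consider the marginal of its weights $\nu$ on a non-empty set $A$. If $A\subseteq\{1,3\}$ or $A\subseteq\{2,4\}$, the sum telescopes to the term that uses $2^{j_1}$ ranks, which has squared $\ell_2$ norm $O(N^{-\gamma})$. If $A$ is an edge, a three-vertex path or $V$, each term has squared norm $O(2^{-k})$, $O(2^{-k-j_0})$ or $O(2^{-2k})$ respectively. All three are $O(N^{-\gamma-\beta e(A)})$. By Lemmas D.1 and D.3, the relative risk is $O(N^{-\gamma}\log^2N)$.

For example, take $(\beta,\gamma)=(1/4,3/4)$. Averaging independent repetitions of (4.1) gives relative risk $N^{-3/4}$ at cost $O(N\log^3N)$. By Theorem 3.5(c), non-negative weights require cost at least $cN^{13/12}$, whatever the design.

## Conclusion

When the budget is counted in dyads, the product rule in (1.1) is near-optimal for weighted counting of every connected subgraph in every network. In a sparse SBM, the least cost has the exponent (3.2).

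The results have limits. The power of $\log N$ in the general construction is large, and we have not studied finite-sample performance or limit laws. Outside the range of Theorem 3.5, non-linear estimators that exploit the model may be cheaper than weighted counts. If the only cost is the number of respondents, the ego-centric design remains the most informative.

## Appendix

### Appendix A: Notation and definitions

The letters $c$ and $C$ denote positive constants that depend only on $H$ and may change from line to line. Since $\log N\ge2$, such constants can be absorbed into powers of $\log N$.

For a function $f$ on $[N]_V$ and $A\subseteq V$, the *marginal* $f_A$ on $[N]_A$ is

$$
f_A(t)=\sum_{s:\ s|_A=t}f(s).
$$

The number $f_\emptyset$ is the *mass* of $f$. We write $\|\cdot\|$ for the $\ell_2$ norm. By the Cauchy–Schwarz inequality,

$$
N^{|B|}\|f_B\|^2\le N^{|A|}\|f_A\|^2\qquad\text{for }B\subseteq A. \tag{E.1}
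$$

Let $U$ be the uniform probability on $[N]_V$. The orthogonal projection of $f_A$ onto the constants is $f_\emptyset U_A$, and

$$
\|U_A\|^2=1/(N)_{|A|}\le2^RN^{-|A|}. \tag{E.2}
$$

We say that $f$ is *carried by* $Q$ if $f(s)=0$ unless $\{s_u,s_v\}\in Q$ for every edge $uv$. Define

$$
\Phi(f;G)=\sum_{A\subseteq V}N^{|A|}\|f_A\|^2\|Y_A\|^2,
$$

where $Y_A$ is the marginal of $s\mapsto Y(s)$. If $G'\preceq G$, then $\Phi(f;G')\le\Phi(f;G)$.

Averaging $w$ over the automorphisms of $H$ leaves the estimator unchanged, and preserves (A.2) and non-negativity. We therefore take the weights of a given strategy to be automorphism invariant. We write $\nu=w/(N)_R$ and $\eta=\nu_\emptyset$.

A *rule* $\xi$ assigns a number in $[0,\log N]$ to each non-empty sequence of distinct vertices of $H$. For an ordering $\sigma=(v_1,\dots,v_k)$ of a set $A$, define $x^\sigma\in\mathbb R^A$ by

$$
x^\sigma_{v_i}=\xi(v_1,\dots,v_i).
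$$

Let $K_A$ be the convex hull of these vectors over the orderings of $A$, and let $\theta_A=\max_\sigma2^{-x^\sigma(A)}$ over the same orderings. The *load* of $\xi$ is the largest value of $x^\sigma_u+x^\sigma_v$, over all $\sigma$ and all edges $uv$ with both ends in $\sigma$.

### Appendix B: Proofs of main results

**Proof of Theorem 3.1.** Given $w$, the mean error on a uniformly relabelled copy of $G$ is $(\eta-1)S(G)$. Jensen's inequality gives $\mathcal R(\Sigma;G)\ge S(G)^2\,\mathbf E(\eta-1)^2$. As $\Sigma$ is non-trivial, $\mathbf E(\eta-1)^2<1/8$.

Let $\mathbf E'$ denote expectation conditional on $\{|Q|\le2M\}$, an event of probability at least $1/2$. Then $\mathbf E'(\eta-1)^2<1/4$, so $\bar\eta=\mathbf E'\eta>1/2$.

Fix a realization with $|Q|\le2M$ and $\eta\ne0$. Lemma D.4, applied to $\nu/\eta$, gives a rule with load at most $\log(4M)$ and, by (E.2),

$$
\theta_A\le\|\nu_A/\eta\|^2\le\|\nu_A/\eta-U_A\|^2+2^RN^{-|A|}.
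$$

Apply Lemma D.6 with $L\ge2\cdot4^R$ to obtain $\nu^\dagger$. For each non-empty $A$, part (ii) of that lemma shows that either $\nu^\dagger_A=U_A$ or $\theta_A\ge2^{R+1}N^{-|A|}$. In the second case $\theta_A\le2\|\nu_A/\eta-U_A\|^2$, and part (i) applies. In both cases,

$$
\|\nu_A^\dagger-U_A\|^2\le\varepsilon\,\|\nu_A/\eta-U_A\|^2,\qquad\text{where }\varepsilon=(\log N)^C/L .
$$

Put $\nu^*=\mathbf E'[\eta\nu^\dagger]/\bar\eta$, where realizations with $\eta=0$ contribute zero. This function is non-random and has mass one. It defines a product strategy $\Sigma^*$ with threshold $2^{12}R^2L^2M$. By convexity and the projection property,

$$
\|\nu^*_A-U_A\|^2\le4\varepsilon\,\mathbf E'\|\nu_A-\eta U_A\|^2\le8\varepsilon\,\mathbf E\|\nu_A-U_A\|^2 .
$$

The left side is zero for $A=\emptyset$. Lemmas D.1 and D.2 now give, for every $G$,

$$
\mathcal R(\Sigma^*;G)\le C\,\Phi(\nu^*-U;G)\le C\varepsilon\,\mathbf E\,\Phi(\nu-U;G)\le C\varepsilon\,\mathcal R(\Sigma;G).
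$$

Taking $L$ to be a sufficiently large power of $\log N$ makes $C\varepsilon\le1$. ∎

**Proof of Theorem 3.2.** Write $b=b(\beta,\gamma:H)$.

*Lower bound.* Let $\Sigma$ have cost $M$ and relative risk at most $N^{-\gamma}$. Let $G$ be an Erdős–Rényi graph with edge probability $q$. Each graph $G[\pi,\mathbf J]$ of Lemma D.2 is an SBM with at most $R+1$ classes, and satisfies (A.3). Lemmas D.2 and D.3 therefore give

$$
\mathbf E\sum_{A\subseteq V}q^{-e(A)}\|\nu_A-U_A\|^2\le CN^{-\gamma}.
$$

By Markov's inequality, there is a realization in which $|Q|\le3M$ and this sum is at most $3CN^{-\gamma}$. The term $A=\emptyset$ shows that $\eta\ge1/2$ for large $N$. For non-empty $A$, (E.2) then gives

$$
\|\nu_A/\eta\|^2\le8\|\nu_A-U_A\|^2+8\|U_A\|^2\le CN^{-\psi(A)}. \tag{E.3}
$$

Lemma D.7 yields $M\ge cN^b$.

*Upper bound.* Suppose first that $\gamma+\beta e(A)\ge|A|$ for some $A$ with $|A|\ge2$. We can take $A$ to contain an edge, since otherwise $\gamma\ge2$ and any edge will do. Then $b=2$, and the census $m=N^2$, $\nu=U$ suffices. We may thus assume that $\psi(A)=\gamma+\beta e(A)$ whenever $|A|\ge2$.

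Put $k=1$ if $\gamma\le1$, and $k=2$ otherwise. For a sequence $\tau$ of $k$ distinct vertices, let $\mathcal L_\tau$ be the family of subsets of $V$ containing them. On $\mathcal L_\tau$ we have $\psi=\gamma+\beta e$, and so

$$
\psi(A)+\psi(B)\le\psi(A\cap B)+\psi(A\cup B).
$$

Let $X_\tau$ be the set of $x\in[0,1]^V$ with $x_{\tau_1}\ge\min\{\gamma,1\}$ and $x_u+x_v\le b$ on every edge. It is non-empty by (3.2). Theorem C.3 gives

$$
\max_{x\in X_\tau}\min_{A\in\mathcal L_\tau}\big(x(A)-\psi(A)\big)=\min_\zeta\max_{x\in X_\tau}\sum_A\zeta_A\big(x(A)-\psi(A)\big), \tag{E.4}
$$

where $\zeta$ ranges over probability vectors on $\mathcal L_\tau$.

We use the standard uncrossing argument (cf. Edmonds and Giles (1977)). Among the minimizers, choose $\zeta$ to maximize $\sum_A\zeta_A|A|^2$. Suppose that its support contains incomparable sets $A$ and $B$. Moving equal small masses from them to $A\cap B$ and $A\cup B$ does not increase the objective in (E.4), and strictly increases $\sum_A\zeta_A|A|^2$. This is a contradiction, so the support is a chain.

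The members of this chain are initial segments of an ordering that begins with $\tau$. By (3.2), some $x\in X_\tau$ is feasible for that ordering, so (E.4) is non-negative. Hence there is $x^{[\tau]}\in X_\tau$ with $x^{[\tau]}(A)\ge\psi(A)$ for all $A\in\mathcal L_\tau$.

Define a rule by

$$
\xi(v_1,\dots,v_i)=x^{[v_1,\dots,v_k]}_{v_i}\log N\qquad\text{for }i\ge k .
$$

If $k=2$, also put $\xi(v_1)=\log N$, which agrees with $x^{[\tau]}_{\tau_1}=1$. This rule has load at most $b\log N$, and $\theta_A\le N^{-\psi(A)}$.

Apply Lemma D.6 with $L>2^R$. If $|A|=1$ and $\gamma>1$, part (ii) gives $\nu_A^\dagger=U_A$. For every other non-empty $A$, part (i) gives

$$
q^{-e(A)}\|\nu^\dagger_A-U_A\|^2\le N^{-\gamma}(\log N)^C/L .
$$

Take $L$ to be a large power of $\log N$. By Lemmas D.1 and D.3, the product strategy defined by $\nu^\dagger$ has relative risk at most $N^{-\gamma}$. Its threshold is $2^{10}R^2L^2N^b$. ∎

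**Proof of Corollary 3.3.** Under (3.3), $\psi=\gamma+\beta e$, and all the vectors constructed below lie in $[0,1]^V$. An ordering that starts with an edge shows that $b\ge\gamma+\beta$. If $H$ is regular, averaging over its edges shows that $b\ge2(\gamma+\beta T)/R$. Let $r$ denote the first vertex of the ordering.

(a) A feasible $x$ with edge sums at most $b$ satisfies $\gamma+(R-1)\beta\le x(V)\le b+R-2$. This completes the lower bound. For the upper bound, give the centre and each leaf the respective values

- $(\gamma,\beta)$, if $\beta\le1$ and $r$ is the centre;
- $(\min\{\gamma,\beta\},\max\{\gamma,\beta\})$, if $\beta\le1$ and $r$ is a leaf;
- $(\gamma+(R-1)(\beta-1),\,1)$, if $\beta>1$.

In each case $x_r\ge\gamma$, and an initial segment consisting of the centre and $j$ leaves has total at least $\gamma+j\beta$.

(b) Summing over the edges at $r$ gives $(R-1)b\ge(R-2)x_r+x(V)\ge(R-1)(\gamma+R\beta/2)$. This completes the lower bound. If $\gamma\ge R\beta/2$, take $x_r=\gamma$ and $x_v=R\beta/2$ for $v\ne r$. Otherwise take every $x_v$ equal to $a=(\gamma+\beta T)/R$. The latter choice is feasible because $ta-\gamma-\beta\binom t2$ is concave in $t$ and non-negative at $t=1$ and $t=R$.

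(c) Let $b'$ be the claimed value, so that $b\ge b'$. Put $\max\{\gamma,b'/2\}$ on the colour class of $r$, and $\min\{b'-\gamma,b'/2\}$ on the other class. Both values are at least $\beta$, and their sum is $b'$. A proper initial segment $A$ induces a forest, so $x(A)\ge\gamma+(|A|-1)\beta\ge\psi(A)$. Also $x(V)=Rb'/2\ge\psi(V)$. ∎

**Proof of Theorem 3.4.** Let $M$ be the cost. By Markov's inequality, some fixed $Q$ with $|Q|\le2M/\delta$ observes a copy with probability at least $\delta/2$. Conditional on that event, let $\nu$ be the law of the lexicographically first observed copy. It is carried by $Q$.

The copy can restrict to $t\in[N]_A$ only if $e(A)$ specified edges are present. Hence

$$
\|\nu_A\|^2\le\max_t\nu_A(t)\le(2/\delta)\,q^{e(A)}.
$$

Lemma D.7, with $\gamma=0$ and $C_0=2/\delta$, gives the first claim.

For the second, take a vector that is feasible at $\gamma=0$, add $\gamma$ to every coordinate, and truncate at 1. On any set $A$, either all coordinates now equal 1, or the total has grown by at least $\gamma$. The new vector is therefore feasible at $\gamma$. ∎

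**Proof of Theorem 3.5.** (a) Given the first vertex $r$, put $x_r=\gamma$, put $x_v=\beta$ on the neighbours of $r$, and put $x_v=\Delta\beta$ elsewhere. All coordinates are at most 1, and all edge sums are at most $\max\{\gamma+\beta,2\Delta\beta\}=\gamma+\beta$.

As $H$ is triangle-free, every edge avoiding $r$ has an end that is not adjacent to $r$. Charge it to such an end, and charge each edge at $r$ to its other end. This shows that $x(A)\ge\gamma+\beta e(A)$ for every $A\ni r$. Thus $b\le\gamma+\beta$, and (3.3) holds because $r$ is arbitrary. An ordering that starts with an edge gives the reverse inequality.

(b) Compare Erdős–Rényi graphs with edge probabilities $q/2$ and $(1+\varepsilon)q/2$, where $\varepsilon=C_1N^{-\gamma/2}\le1$. The two means of $S(G)$ differ by at least $c\varepsilon N^Rq^T$. Counting overlapping pairs of copies and using (3.3), both variances are at most

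$$
C\sum_{A\ne\emptyset}N^{2R-|A|}q^{2T-e(A)}\le CN^{-\gamma}(N^Rq^T)^2 .
$$

If the constant $C_1$ is large, Chebyshev's inequality turns the estimator into a test with both error probabilities at most $1/4$. By Theorem C.2, the Kullback–Leibler divergence of the second law of the data from the first is at least $1/2$. Each observed dyad contributes at most $\varepsilon^2q$ to it. The cost is therefore at least $1/(2\varepsilon^2q)$.

(c) Take the realization that gave (E.3), so that $|Q|\le3M$. Now $\nu/\eta$ is a probability. By Theorem C.1 and (3.3), the entropy $h(A)$ of its marginal on a non-empty set $A$ satisfies

$$
h(A)\ge(\gamma+\beta e(A))\log N-C .
$$

The maximum defining $d(H)$ is attained at a connected set $A$. Order it as $v_1,v_2,\dots$ so that each $v_i$ with $i\ge2$ has an earlier neighbour $u_i$. The chain rule gives

$$
\begin{aligned}
h(A)&\le h(\{v_1,v_2\})+\sum_{i\ge3}\big[h(\{u_i,v_i\})-h(\{u_i\})\big]\\
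&\le(|A|-1)\log(2|Q|)-(|A|-2)\gamma\log N+C .
\end{aligned}
$$

Comparing the two bounds gives $\log(2|Q|)\ge(\gamma+\beta d(H))\log N-C$. ∎

### Appendix C: Results from other sources

**Theorem C.1** (Cover and Thomas (2006), Chapter 2). *Shannon entropy $\mathsf H$ satisfies the chain rule, and conditioning does not increase it. A distribution $\rho$ supported on $k$ points satisfies $-\log\|\rho\|^2\le\mathsf H(\rho)\le\log k$, by Jensen's inequality.*

**Theorem C.2** (Tsybakov (2009), Section 2.4). *The total variation distance, the Kullback–Leibler divergence in natural units, and the $\chi^2$ divergence satisfy $2\,d_{TV}(P,P')^2\le\mathrm{KL}(P\|P')\le\chi^2(P\|P')$.*

**Theorem C.3** (Minimax theorem; see Sion (1958)). *If $X$ and $Z$ are non-empty compact convex subsets of Euclidean spaces, and $F$ is affine in each argument, then $\max_X\min_ZF=\min_Z\max_XF$.*

### Appendix D: Supplementary lemmas

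**Lemma D.1 (Upper bound on the error).** *For any function $f$ on $[N]_V$, any graph $G$, and a uniform permutation $\pi$,*

$$
\mathbf E\Big((N)_R\sum_sf(s)Y(\pi s)\Big)^2\le C\,\Phi(f;G).
$$

*In particular, the mean squared error of (2.1) is at most $C\,\Phi(\nu-U;G)$.*

*Proof.* The *pattern* of a pair $(s,s')$ is the partial matching $\{(u,v):s_u=s'_v\}$. Let $[f]_\phi$ be the sum of $f(s)f(s')$ over the pairs with pattern $\phi$. Let $\langle f\rangle_\phi$ be the same sum over the pairs whose pattern contains $\phi$.

If $(s,s')$ has pattern $\phi$, then $(\pi s,\pi s')$ is uniform among the $(N)_{2R-|\phi|}$ pairs with that pattern. Together with inclusion–exclusion, this gives

$$
\mathbf E\Big(\sum_sf(s)Y(\pi s)\Big)^2=\sum_\phi\frac{[f]_\phi[Y]_\phi}{(N)_{2R-|\phi|}}=\sum_{\phi\subseteq\phi'}(-1)^{|\phi'|-|\phi|}\frac{\langle f\rangle_{\phi'}[Y]_\phi}{(N)_{2R-|\phi|}} .
$$

Suppose that $\phi'$ matches $A$ with $A'$, and that $\phi$ matches $B\subseteq A$ with $B'\subseteq A'$. By Cauchy–Schwarz, $|\langle f\rangle_{\phi'}|\le\|f_A\|\|f_{A'}\|$. Likewise, using (E.1),

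$$
0\le[Y]_\phi\le\langle Y\rangle_\phi\le\|Y_B\|\|Y_{B'}\|\le N^{|A|-|B|}\|Y_A\|\|Y_{A'}\| .
$$

Each of the boundedly many terms is thus at most

$$
CN^{|A|-2R}\|f_A\|\|Y_A\|\|f_{A'}\|\|Y_{A'}\|\le CN^{-2R}\,\Phi(f;G)
$$

in absolute value. ∎

**Lemma D.2 (Lower bound on the error).** *Let $\pi$ be a permutation and $\mathbf J=(J_v)_{v\in V}$ a family of disjoint subsets of $[N]$. Let $G[\pi,\mathbf J]\preceq G$ be the graph in which $i$ and $j$ are adjacent when $Y_{\pi(i),\pi(j)}=1$ and $i\in J_u$, $j\in J_v$ for some adjacent vertices $u,v$ of $H$. For every strategy, and every fixed or random graph $G$ independent of it,*

$$
\max_{\pi,\mathbf J}\mathbf E\big(\widehat S(G[\pi,\mathbf J])-S(G[\pi,\mathbf J])\big)^2\ge c\,\mathbf E\,\Phi(\nu-U;G).
$$

*Proof.* Denote the left side by $\varrho$, and put $z=w-1=(N)_R(\nu-U)$. The error on any graph is the sum of $z(s)$ over its labelled copies of $H$. Consider the box sum

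$$
B(\pi,\mathbf J)=\sum_{s:\ s_v\in J_v\text{ for all }v}z(s)Y(\pi s).
$$

For $D\subseteq V$, obtain $\mathbf J^D$ from $\mathbf J$ by emptying the sets $J_v$ with $v\notin D$. Add the errors on the graphs $G[\pi,\mathbf J^D]$ with signs $(-1)^{R-|D|}$. Only the copies in $G[\pi,\mathbf J]$ that meet every $J_v$ survive.

For such a copy $s$, the map sending $v$ to the index of the set containing $s_v$ is a bijective homomorphism of $H$, and hence an automorphism. Since $z$ is automorphism invariant, the signed sum equals $|\mathrm{Aut}(H)|\,B(\pi,\mathbf J)$. Therefore $\mathbf EB(\pi,\mathbf J)^2\le4^R\varrho$.

Let $n=\lfloor N/R\rfloor$. Take uniform injections $f,g:V\times[n]\to[N]$ and uniform signs $\epsilon(v,j)$, independent of each other and of $(w,G)$. For $i\in[n]^V$, write $f(i)=(f(v,i_v))_v$, and use the same notation for $g$ and for partial tuples. Fix $A\subseteq V$ and put

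$$
Z=\sum_{i\in[n]^V}z(f(i))\,Y(g(i))\prod_{v\in A}\epsilon(v,i_v).
$$

Choose $\pi$, as a function of $(f,g)$, so that $\pi f=g$. Splitting according to the signs writes $Z$ as a signed sum of $2^{|A|}$ box sums. So $\mathbf EZ^2\le16^R\varrho$.

On the other hand, averaging over the signs gives

$$
\mathbf EZ^2=\sum_{t\in[n]^A}\mathbf E\Big(\sum_{i:\ i|_A=t}z(f(i))Y(g(i))\Big)^2 .
$$

Condition on $w$, $G$, $f(t)$ and $g(t)$. Then $f(i)$ and $g(i)$ are independent, and each is uniform among $k=(N-|A|)_{R-|A|}$ extensions. The inner sum has conditional mean $n^{R-|A|}k^{-2}z_A(f(t))Y_A(g(t))$. By Jensen's inequality,

$$
\mathbf EZ^2\ge\frac{n^{2R-|A|}}{k^4(N)_{|A|}^2}\,\mathbf E\big[\|z_A\|^2\|Y_A\|^2\big]\ge cN^{|A|}\,\mathbf E\big[\|\nu_A-U_A\|^2\|Y_A\|^2\big].
$$

Summing over $A$ proves the lemma. ∎

**Lemma D.3 (Evaluation in the SBM).** *For every $f$ and every model in (A.3),*

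$$
\mathbf E\,\Phi(f;G)\le C(N^Rq^T)^2\sum_{A\subseteq V}q^{-e(A)}\|f_A\|^2 .
$$

*If all edge probabilities equal $q$, the reverse inequality holds with $c$ in place of $C$.*

*Proof.* We have $\|Y_A\|^2=\sum Y(s)Y(s')$, summed over the pairs with $s|_A=s'|_A$. For such a pair, let $D=\{v:s_v\in s'(V)\}\supseteq A$. There are at most $CN^{2R-|D|}$ pairs with a given $D$, and their copies share at most $e(D)$ edges. For $D=A$ there are exactly $(N)_{2R-|A|}$ pairs, each sharing exactly $e(A)$ edges. The latter pairs give the lower bound. The former count gives

$$
\mathbf E\|Y_A\|^2\le C(N^Rq^T)^2\sum_{D\supseteq A}N^{-|D|}q^{-e(D)},
$$

and the upper bound follows from (E.1). ∎

**Lemma D.4 (From signed weights to a rule).** *If $\nu$ has mass one and is carried by $Q$, there is a rule with load at most $\log(2|Q|)$ such that $\theta_A\le\|\nu_A\|^2$ for every non-empty $A$.*

*Proof.* For each ordering $\sigma$ of each set $A$, we construct a probability $\rho^\sigma$ on $[N]_A$ with $\rho^\sigma\le(\nu_A)_+$ pointwise. Start with $\rho^\emptyset=1=\nu_\emptyset$.

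Suppose that $\rho^\sigma(t)>0$ and $v\notin A$. Then

$$
Z(t)=\sum_i\big(\nu_{A\cup\{v\}}(t,i)\big)_+\ge\nu_A(t)\ge\rho^\sigma(t).
$$

For the ordering $\sigma v$ obtained by appending $v$, put

$$
\rho^{\sigma v}(t,i)=\rho^\sigma(t)\,\big(\nu_{A\cup\{v\}}(t,i)\big)_+/Z(t),
$$

and put $\rho^{\sigma v}(t,i)=0$ if $\rho^\sigma(t)=0$. This probability has marginal $\rho^\sigma$ and satisfies the required bound.

Define $\xi(\sigma v)=\mathsf H(\rho^{\sigma v})-\mathsf H(\rho^\sigma)$. It is a conditional entropy of one coordinate, so it lies in $[0,\log N]$. By Theorem C.1,

$$
x^\sigma(A)=\mathsf H(\rho^\sigma)\ge-\log\|\rho^\sigma\|^2\ge-\log\|\nu_A\|^2 .
$$

Let $X$ have law $\rho^\sigma$, and let $uv$ be an edge with $u$ before $v$ in $\sigma$. Every possible value of $X$ extends to a tuple in the support of $\nu$, so $\{X_u,X_v\}\in Q$. Hence

$$
x^\sigma_u+x^\sigma_v\le\mathsf H(X_u)+\mathsf H(X_v\mid X_u)\le\log(2|Q|).\qquad∎
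$$

**Lemma D.5 (Combining the orderings).** *For every rule there is a finitely supported signed measure $\lambda$ on $[0,\log N]^V$, with mass one and $\sum_x|\lambda(x)|\le(\log N)^C$, that has the following property. For every non-empty $A$, each point in the support of the marginal $\lambda_A$ is within distance 1 of $K_A$ in the maximum norm.*

*Proof. Step 1: a signed average with consistent marginals.* An *ordered partition* of $A$ is a sequence of disjoint non-empty blocks with union $A$. If it has $k$ blocks, its *sign* is $(-1)^{|A|-k}$. Say that $v$ *sees* $u$ if the block of $u$ does not come after the block of $v$.

Consider any deterministic procedure of the following kind, run for a fixed number of rounds. Each vertex starts in a prescribed state. In each round an ordered partition is supplied, and all vertices simultaneously compute new states from the names and current states of the vertices they see. Neither the initial states nor the instructions depend on $A$, so the procedure can be run on any non-empty $A\subseteq V$.

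Let $\Lambda^A$ be the signed measure on final states obtained by summing over all sequences of ordered partitions of $A$, each weighted by the product of its signs. We claim that

$$
\text{the marginal of }\Lambda^V\text{ on }A\text{ is }\Lambda^A. \tag{E.5}
$$

By induction on the number of rounds and of deleted vertices, it suffices to consider one round from given states, and the deletion of one vertex $v$ from a set $A$ with $|A|\ge2$.

Suppose that $v$ lies in a block $\{v\}\cup B$ with $B\ne\emptyset$. Pair this partition with the one in which that block is replaced by the consecutive blocks $\{v\},B$. The two have opposite signs, and every vertex other than $v$ sees the same set in both. They therefore cancel in the marginal.

The unpaired partitions are those whose last block is $\{v\}$. In these, no other vertex sees $v$. Deleting the last block gives each ordered partition of $A\setminus\{v\}$ exactly once, with the same sign. This proves (E.5). Taking $|A|=1$ shows that $\Lambda^V$ has mass one.

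*Step 2: the procedure.* Use $R$ phases of $n=\lceil R\ln(R\log N)\rceil$ rounds each. A sequence $\omega\in V^{Rn}$ names a *speaker* for each round. The state of $v$ records a list and a candidate for every $\omega$, and the following instructions are carried out for all $\omega$ in parallel.

All lists start empty. A vertex is *active* if it does not appear in its own list.

1. At the start of a phase, each active vertex takes itself as its candidate.
2. In each round, if the speaker is active, every active vertex that sees the speaker adopts the speaker's candidate. All other candidates are unchanged.
3. At the end of the phase, each active vertex appends its candidate to its list.

At the end, $v$ outputs the average $x_v$, over all $\omega$, of $\xi$ evaluated at its list. Here $\xi$ is taken to be zero on lists with a repeated entry.

Let $\lambda$ be the image of $\Lambda^V$ under the output map. There are at most $R^R$ ordered partitions of $V$, so $\sum_x|\lambda(x)|\le R^{R^2n}\le(\log N)^C$.

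*Step 3: the support.* By (E.5), every point $x$ in the support of $\lambda_A$ is the output of the procedure run on $A$ with some sequence of ordered partitions. Fix that sequence, and let $\omega$ be uniformly random.

The active set of a phase is determined by the speakers of earlier phases. If it is non-empty, then in each round some active vertex is seen by all active vertices. With probability at least $1/R$, independently over the rounds of the phase, such a vertex is the speaker. Once this happens, all active vertices hold the same candidate for the rest of the phase.

Call $\omega$ *good* if the active vertices agree at the end of every phase. Then

$$
\mathbf P(\omega\text{ is not good})\le Re^{-n/R}\le1/\log N .
$$

Candidates are always active vertices. So, for good $\omega$, each of the first $|A|$ phases appends one new vertex to the common list of the active vertices, and exactly that vertex becomes inactive. Hence there is an ordering $\sigma(\omega)$ of $A$ such that the final list of each $v$ is the initial segment ending at $v$.

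Since $\xi$ takes values in $[0,\log N]$, the output $x$ is within distance 1 of $\mathbf E[x^{\sigma(\omega)}\mid\omega\text{ is good}]$. This point belongs to $K_A$. ∎

**Lemma D.6 (From a rule to a product strategy).** *Let a rule have load at most $\log B$, and let $L\ge1$. There is a function $\nu^\dagger$ on $[N]_V$ of mass one, vanishing unless $s_us_v\le2^{10}R^2L^2B$ for every edge $uv$, such that for every non-empty $A$,*

*(i) $\|\nu^\dagger_A-U_A\|^2\le(\log N)^C\,\theta_A/L$;*

*(ii) $\nu^\dagger_A=U_A$ if $\theta_A<2^{-R}LN^{-|A|}$.*

*Proof.* Let $j_N\ge0$ be the largest integer with $2R(2^{j_N+1}-1)\le N$. Split $[N]$ into consecutive intervals $I_0,\dots,I_{j_N}$, with $|I_j|=2R\,2^j$ for $j<j_N$. For all $j\le j_N$ we then have $|I_j|\ge2R\,2^j$ and $\max I_j\le8R\,2^j$.

Given $y\in[0,\infty)^A$, call $v$ *full* if $y_v>j_N$. Define a probability $\mu_y$ on $[N]_A$ in two steps.

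1. Assign each non-full $v$ to $I_{\lceil y_v\rceil}$. Draw a uniform injection of the full vertices into $[N]$, and assign each of them to the interval in which it lands.
2. Within each interval, place all the vertices assigned to it uniformly without replacement.

A restriction of a uniform injection is uniform. Hence the marginal of $\mu_y$ on $D\subseteq A$ is $\mu_{y|_D}$. If all vertices of $A$ are full, then $\mu_y=U_A$.

On the support of $\mu_y$ we have $s_v\le16R\,2^{y_v}$. Also, since $(a)_k\ge(a/2)^k$ for $a\ge2R$ and $k\le R$,

$$
\max_s\mu_y(s)\le4^R\prod_{v\text{ full}}N^{-1}\prod_{v\text{ not full}}2^{-y_v}. \tag{E.6}
$$

Take $\lambda$ from Lemma D.5 and put

$$
\nu^\dagger=\sum_x\lambda(x)\,\mu_{x+\log L},
$$

where $\log L$ is added to every coordinate. On the support of $\lambda$, every edge satisfies $x_u+x_v\le\log B+2$. This gives the claimed bound on $s_us_v$. Moreover,

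$$
\nu^\dagger_A-U_A=\sum_x\lambda_A(x)\big(\mu_{x+\log L}-U_A\big),
$$

and $2^{-x(A)}\le2^R\theta_A$ on the support of $\lambda_A$.

A term of this sum vanishes unless some $v\in A$ is not full. For such a vertex $L2^{x_v}\le N$, while $2^{x_u}\le N$ for every $u$. So a non-zero term has $2^{-x(A)}\ge LN^{-|A|}$, which proves (ii). For a non-zero term, (E.6) also gives

$$
\|\mu_{x+\log L}-U_A\|^2\le\|\mu_{x+\log L}\|^2\le4^R\,2^{-x(A)}/L\le8^R\theta_A/L .
$$

The triangle inequality and the bound on $\sum_x|\lambda(x)|$ prove (i). ∎

**Lemma D.7 (A lower bound on the number of dyads).** *Let $\gamma\ge0$ and $C_0\ge1$. Suppose that $\nu$ has mass one, is carried by $Q$, and satisfies $\|\nu_A\|^2\le C_0N^{-\psi(A)}$ for every non-empty $A$. Then $2|Q|\ge C_0^{-2}N^{b(\beta,\gamma:H)}$.*

*Proof.* Take the rule of Lemma D.4. For an ordering $\sigma$ of $V$, put

$$
\tilde x_v=\min\Big\{1,\ \frac{x^\sigma_v+\log C_0}{\log N}\Big\}\ \ge\ \frac{x^\sigma_v}{\log N}.
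$$

Let $A$ be a non-empty initial segment. If $\tilde x_v=1$ throughout $A$, then $\tilde x(A)=|A|\ge\psi(A)$. Otherwise some coordinate in $A$ is not truncated, and

$$
\tilde x(A)\ge\frac{x^\sigma(A)+\log C_0}{\log N}\ge\psi(A).
$$

Thus $\tilde x$ is feasible for $\sigma$. Its edge sums are at most $\log(2|Q|C_0^2)/\log N$. As $\sigma$ is arbitrary, this number is at least $b(\beta,\gamma:H)$. ∎
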